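# An Exact Efficiency Bound for Learning Sparse Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax regret over structured classes of treatment rules is generally known only up to constant factors. Such results cannot say whether semiparametric efficiency, itself a statement about constants, makes a policy learner optimal. We determine the exact first-order minimax regret for classes whose complexity comes mainly from choosing which of many independent, possibly latent, variables to use. Examples include small decision trees and sparse linear rules on many features with independent, factor or moving-average structure, under arbitrary further constraints.

Suppose that outcomes are bounded, overlap holds, and the VC dimension is at most $d$, where $d\to\infty$ and $d=o(n)$. Near a distribution with no treatment effect, the minimax regret then equals the Gaussian complexity of the class under the efficient variance, divided by $2\sqrt n$, up to $o(\sqrt{d/n})$. Maximizing a doubly robust value estimate attains this bound under a product rate condition on the nuisance estimates. No learner does better, even one allowed to ignore the constraints. In the same setting, we find the exact worst-case regret of inverse-propensity weighting and show that adaptive experiments cannot improve on Neyman allocation.

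**Keywords:** double machine learning, empirical welfare maximization, Gaussian complexity, minimax regret, semiparametric efficiency, sparsity.

## 1 Introduction

A practitioner who assigns treatments often has many covariates but may use only a few of them. The rule may have to be a shallow tree or a short linear score. It may also have to respect a budget, treat groups at similar rates, or avoid certain combinations of variables. This paper asks how well such a rule can be learned from $n$ observations, and which method learns it best.

**Minimax regret.** We observe independent copies of $(X,W,Y)$, where $X$ collects covariates, $W\in\{\pm1\}$ is an unconfounded treatment, and $Y$ is the realized utility. Let $\tau_P(x)$ be the conditional average treatment effect under a distribution $P$. Given a class $\Pi$ of policies $\pi:\mathcal X\to\{\pm1\}$, the value and regret of a policy are

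$$
Q_P(\pi)=\mathbb E_P[\pi(X)\tau_P(X)],\qquad R_P(\pi)=\tfrac12\Big(\sup_{\pi'\in\Pi}Q_P(\pi')-Q_P(\pi)\Big). \tag{1}
$$

Thus $R_P$ is the expected utility lost relative to the best policy in $\Pi$. Following Manski (2004), we judge a learner by its worst-case expected regret.

**Existing results.** Exact answers are available when the treatment decision can be made separately in each covariate cell (Hirano and Porter, 2009; Stoye, 2009; Koch et al., 2026). Kontorovich and Pinelis (2019) give a counterpart for classification.

For structured classes, Kitagawa and Tetenov (2018) established the rate $\sqrt{\mathrm{VC}(\Pi)/n}$. Athey and Wager (2017, 2021) showed that maximizing a doubly robust estimate of $Q_P$ gives regret of order $\sqrt{V\,\mathrm{VC}(\Pi)/n}$, where $V$ is an efficient variance. They matched this order on one specially constructed class. Later work covers multiple treatments (Zhou et al., 2023) and, in classification, the optimal dependence on the best error in the class (Mathiasen et al., 2026), again up to constant factors.

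The upper and lower constants of Athey and Wager (2021) are about two orders of magnitude apart. Their results therefore leave open whether efficient scores give an optimal learner, and how much is lost by using inefficient ones. Athey and Wager (2017) single out sparse linear rules and fixed-depth trees, possibly with budget constraints, as cases lacking an exact theory. They regard exact analysis under arbitrary structure as combinatorially intractable.

**An exact efficiency bound.** We supply such a theory when the number of candidate variables is large. Let $v(x)$ be the conditional variance of the efficient score at a distribution with no treatment effect. Let $\mathcal C_n(v)$ be the expected supremum over $\Pi$ of the centered Gaussian process with covariance $\mathbb E[v\,\pi\pi']$.

We assume bounded outcomes, overlap, and a VC bound $d_n\to\infty$ with $d_n=o(n)$. Our structural assumption is that the policies, weighted by $\sqrt v$, are close to functions of a few independent latent variables, and that the complexity of these functions is $o(d_n)$ once the variables are chosen. Over a shrinking neighborhood of the no-effect distribution, we prove

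$$
\inf_{\hat\pi}\ \sup_P\ \mathbb E_P\,R_P(\hat\pi)=\frac{\mathcal C_n(v)}{2\sqrt n}+o\Big(\sqrt{d_n/n}\Big). \tag{2}
$$

The learner of Athey and Wager attains (2) when its nuisance estimates are sufficiently accurate. The structural assumption passes to every subclass, so further constraints need no separate analysis.

As an example, take trees with $k$ splits or $k$-sparse linear rules on $p$ i.i.d. continuous features. Suppose that $p\to\infty$, $k=p^{o(1)}$, $k\log p=o(n)$, and $v$ depends on at most $k$ of the features. With $V=\mathbb E\,v(X)$, the minimax regret in (2) is

$$
(1+o(1))\sqrt{\frac{V\,k\log p}{2n}}. \tag{3}
$$

Section 2 states the main result, and Section 3 develops the argument. Section 4 treats inefficient scores and adaptive experiments. The remaining proofs are in Section 6.

### 1.1 Interlude: Signals That Look Like Noise

It is standard that the regret of an empirical maximizer is at most the expected supremum of the estimation noise. The content of (2) is that no learner can avoid any fixed fraction of this quantity.

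To prove this, we draw a fictitious realization of the noise and find the policy it favors most. We extract the part of the noise that explains this preference, shrink it slightly, and use it as the treatment effect. The best policy then gains almost the whole expected supremum. However, each piece of this effect occurs under the prior no more often than noise would produce it by chance, up to a negligible factor. The data therefore cannot locate it.

This argument has several antecedents. Spikes just below the noise threshold are least favorable for sparse normal means (Donoho et al., 1992). Failure of partial recovery below a sharp threshold is known for sparse regression and for suitably diffuse priors in Gaussian models (Reeves et al., 2021; Niles-Weed and Zadik, 2020). That literature suggests the constant in the symmetric case (3).

Our prior satisfies a Gaussian analogue of the spread condition used by Frankston et al. (2021). Our posterior calculation adapts the planting arguments of Achlioptas and Coja-Oghlan (2008) and Mossel et al. (2022, 2023). The extraction step is an energy-increment argument in the spirit of Frieze and Kannan (1999). What we add is a prior that is spread and also captures the full Gaussian complexity, for classes with no symmetry and no known formula for that complexity.

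## 2 From Optimal Rates to Exact Optimality

All distributions and classes may change with $n$. The class $\Pi_n$ is known, nonempty and pointwise measurable, and

$$
\mathrm{VC}(\Pi_n)\le d_n,\qquad d_n\to\infty,\qquad d_n=o(n). \tag{4}
$$

A *learner* is any possibly randomized procedure that returns a function $\hat\pi:\mathcal X\to[-1,1]$. It need not return an element of $\Pi_n$.

### 2.1 Sampling Model and Doubly Robust Learning

Write $\mu_w(x)$ and $\sigma_w^2(x)$ for the mean and variance of $Y$ given $X=x$ and $W=w$. Write $e_w(x)=\mathbb P[W=w\mid X=x]$ and $e=e_{+1}$. The efficient score and its conditional second moment are

$$
\Gamma_P=\mu_{+1}(X)-\mu_{-1}(X)+W\frac{Y-\mu_W(X)}{e_W(X)},\qquad v_P=\tau_P^2+\frac{\sigma_{+1}^2}{e}+\frac{\sigma_{-1}^2}{1-e}. \tag{5}
$$

Fix $\eta>0$ and a baseline distribution $P_0$ with

$$
|Y|\le1,\qquad \eta\le e\le1-\eta,\qquad \sigma_w^2\ge\eta,\qquad \mu_{+1}=\mu_{-1}=:m.
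$$

We abbreviate $\Gamma=\Gamma_{P_0}$, $v=v_{P_0}$ and $V=\mathbb E\,v(X)$. From now on, $\sigma_w$ refers to $P_0$.

Choose any $\delta_n\to0$ with $\delta_n\sqrt{n/d_n}\to\infty$, and define the neighborhood

$$
\mathcal N_n=\big\{P:\ (X,W)\text{ has the same law as under }P_0,\ \ |dP/dP_0-1|\le\delta_n\big\}.
$$

Our upper bound allows a larger model $\mathcal P_n\supseteq\mathcal N_n$, in which treatment effects need not be small. We ask only that each $P\in\mathcal P_n$ have the same law of $(X,W)$ as $P_0$ and satisfy $|Y|\le1$, and that $v_P\le(1+o(1))v$ uniformly in $x$ and $P$. The model $\mathcal N_n$ itself qualifies.

The double machine learning rule splits the sample into a fixed number of equal folds. On each fold it evaluates (5) with estimates $\hat\mu_w\in[-1,1]$ and $\hat e\in[\eta,1-\eta]$ trained on the other folds (Chernozhukov et al., 2018). With the resulting scores $\widehat\Gamma_i$, it returns

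$$
\hat\pi_{DML}\in\operatorname{argmax}_{\pi\in\Pi_n}\ \frac1n\sum_{i=1}^n\widehat\Gamma_i\,\pi(X_i). \tag{6}
$$

**Assumption 1 (Nuisance estimates).** On each fold, let $\rho_\mu=\max_w\|\hat\mu_w-\mu_w\|$ and $\rho_e=\|\hat e-e\|$ be the $L_2$ errors. Uniformly over $P\in\mathcal P_n$,

$$
\mathbb E_P[\rho_\mu+\rho_e]\to0,\qquad \mathbb E_P[\rho_\mu\rho_e]=o\big(\sqrt{d_n/n}\big).
$$

### 2.2 Assumptions about the Policy Class

A *weight* is a function $u$ on $\mathcal X$ that is bounded away from $0$ and $\infty$ uniformly in $n$. In particular, $v$ is a weight.

We represent $X$ as a function of $\tilde X=(Z,U_1,U_2,\dots)$, where the $U_j$ are i.i.d. and independent of $Z$. The variable $Z$ is arbitrary, and $\tilde X$ need not be observed. Norms and inner products refer to the $L_2$ space of $\tilde X$. Let $G$ be the centered linear Gaussian process on this space with $\mathbb E[G(f)G(f')]=\langle f,f'\rangle$. The Gaussian complexity of $\Pi_n$ is

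$$
\mathcal C_n(u)=\mathbb E\sup_{\pi\in\Pi_n}G(\sqrt u\,\pi).
$$

**Assumption 2 (Complexity comes from variable selection, for the weight $u$).** For every fixed $\varepsilon>0$, there are integers $k_n\ge1$ and finite sets of functions $\mathcal H_n$ with

$$
\log|\mathcal H_n|+k_n\log(k_n+1)=o(d_n) \tag{7}
$$

such that every $\pi\in\Pi_n$ satisfies

$$
\big\|\sqrt u\,\pi-h(Z,U_{j_1},\dots,U_{j_{k_n}})\big\|\le\varepsilon
$$

for some $h\in\mathcal H_n$ and some distinct indices $j_1,\dots,j_{k_n}$.

The assumption does not restrict which functions may be paired with which variables. If it holds for a class, it holds for every subclass with the same $d_n$.

For concrete examples, suppose that policies may use $p$ real features of $X$. Let $\mathcal T_k$ be the decision trees with at most $k$ axis-aligned splits. Let $\mathcal L_k$ be the linear threshold rules with an intercept and at most $k$ nonzero slopes.

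**Proposition 1.** *Fix integers $q,r\ge1$. Suppose that each feature has the form $f(Z,U_{i_1},\dots,U_{i_q})$, where $f$ lies in a common linear space of dimension $r$. Both $f$ and the indices may vary by feature. Suppose also that $u$ depends only on $Z$ and on a given set of at most $k$ features, and that*

$$
\log(k+1)=o(\log p),\qquad k\log p=o(n).
$$

*Then every $\Pi_n\subseteq\mathcal T_k\cup\mathcal L_k$ satisfies (4) and Assumption 2, with $d_n$ a constant multiple of $k\log p$.*

This covers i.i.d. features and moving averages of bounded order. It also covers linear factor models with boundedly many factors, arbitrary loadings and i.i.d. errors. The confounders in $Z$ may have any dimension.

### 2.3 Main Result

**Theorem 2.** *In the model of Section 2.1, suppose that (4) holds.*

*(a) If Assumption 2 holds for the weight $v$, then every sequence of learners, including those that know $P_0$, satisfies*

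$$
\sup_{P\in\mathcal N_n}\mathbb E_PR_P(\hat\pi)\ \ge\ \frac{\mathcal C_n(v)}{2\sqrt n}-o\Big(\sqrt{d_n/n}\Big).
$$

*(b) If Assumption 1 holds, then*

$$
\sup_{P\in\mathcal P_n}\mathbb E_PR_P(\hat\pi_{DML})\ \le\ \frac{\mathcal C_n(v)}{2\sqrt n}+o\Big(\sqrt{d_n/n}\Big).
$$

On $\mathcal N_n$, the choices $\hat\mu_w=m$ and $\hat e=e$ satisfy Assumption 1. Hence the minimax value (2) requires no assumption on nuisance estimation.

The remainder is negligible whenever $\mathcal C_n(v)$ has order $\sqrt{d_n}$. By Sudakov's inequality, this holds if $\Pi_n$ contains $\exp(cd_n)$ policies that pairwise disagree with probability at least $c$, for some fixed $c>0$. Under both assumptions, the ratio of the worst-case regret of $\hat\pi_{DML}$ to the minimax regret then tends to one.

### 2.4 An Illustration: Trees and Sparse Linear Rules

**Corollary 3.** *In the setting of Proposition 1, suppose that $p^{1-o(1)}$ of the features are i.i.d., atomless, and jointly independent of $u(X)$.*

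*(a) If $\Pi_n$ is $\mathcal T_k$, $\mathcal L_k$, or the class of depth-$L$ trees with $k=2^L-1$, then*

$$
\mathcal C_n(u)\sim\sqrt{2\,\mathbb E[u]\,k\log p}.
$$

*For $u=v$, the minimax regret over $\mathcal N_n$ is therefore given by (3).*

*(b) Let $u=v$ be constant and fix $\gamma\in(0,1/2]$. If $\Pi_n$ consists of the rules in $\mathcal T_k$, or in $\mathcal L_k$, that treat at most a fraction $\gamma$ of the population, then the minimax regret over $\mathcal N_n$ is*

$$
(1+o(1))\sqrt{2\gamma(1-\gamma)\,V\,k\log p\,/\,n}.
$$

*In both cases, with $u=v$, the rule $\hat\pi_{DML}$ attains the minimax regret under Assumption 1.*

## 3 Theoretical Development

We write $d=d_n$, fix $\varepsilon\in(0,1/5]$, and let $n\to\infty$ before letting $\varepsilon\to0$. Constants $C$ do not depend on $n$ or $\varepsilon$. Constants $C_\varepsilon$ and the rates in $o(\cdot)$ terms may depend on $\varepsilon$.

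By Haussler (1995), $\Pi_n$ contains an $\varepsilon$-net $\Pi^\varepsilon$ in $L_2$ with at most $\exp(D)$ elements, where

$$
D=C_0\,d\log(1/\varepsilon)
$$

and $C_0$ is universal. Since $\varepsilon\log(1/\varepsilon)\to0$, errors of size $C\sqrt{\varepsilon D}$ become negligible relative to $\sqrt d$ as $\varepsilon\to0$.

### 3.1 Gaussian Approximation and the Upper Bound

Let $\mathbb G_n(f)=n^{-1/2}\sum_i\big(f(X_i,W_i,Y_i)-\mathbb Ef\big)$. We use three standard consequences of Haussler's bound. For a weight $u$, a uniformly bounded score $\psi$, and a square-integrable function $a$,

$$
\mathcal C_n(u)\le C\sqrt d,\qquad \mathbb E\sup_{\|\pi-\pi'\|\le\varepsilon}\big|G(\sqrt u(\pi-\pi'))\big|\le C\varepsilon\sqrt D, \tag{8}
$$

$$
\mathbb E\sup_{\|\pi-\pi'\|\le\varepsilon}\big|\mathbb G_n(\psi(\pi-\pi'))\big|\le C\varepsilon\sqrt D+CD/\sqrt n, \tag{9}
$$

$$
\mathbb E\sup_{\pi}|\mathbb G_n(a\pi)|\le C\sqrt{d\,\mathbb E[a^2]}. \tag{10}
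$$

These follow, respectively, from Dudley's entropy bound, Corollary 5.1 of Chernozhukov et al. (2014), and Theorem 2.14.1 of van der Vaart and Wellner (1996). We use them only for remainder terms. The next lemma handles the leading term without losing a constant.

**Lemma 4.** *Assume (4). Let $u$ be a weight and $\psi$ a uniformly bounded score. Let the data be i.i.d. from any sequence of distributions with the covariate law of $P_0$.*

*(a) If $\mathbb E[\psi^2\mid X]\le(1+o(1))u(X)$ uniformly, then $\mathbb E\sup_\pi\mathbb G_n(\psi\pi)\le\mathcal C_n(u)+o(\sqrt d)$.*

*(b) If $\mathbb E[\psi\mid X]$ and $\mathbb E[\psi^2\mid X]-u(X)$ tend to zero uniformly, then, uniformly over bounded functions $b:\Pi_n\to\mathbb R$,*

$$
\mathbb E\sup_\pi\{\mathbb G_n(\psi\pi)+b(\pi)\}=\mathbb E\sup_\pi\{G(\sqrt u\,\pi)+b(\pi)\}+o(\sqrt d).
$$

Because the sequence of distributions is arbitrary, the conclusions are uniform over any family on which the hypotheses hold uniformly.

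*Proof of Theorem 2(b).* Let $\widehat Q$ be the objective in (6), and let $\widetilde Q$ be the same objective with the scores $\Gamma_P$. On a given fold, condition on the training data and put $a=\widehat\Gamma-\Gamma_P$. Boundedness and overlap give $\mathbb E[a^2]\le C(\rho_\mu+\rho_e)^2$. Moreover,

$$
\mathbb E[a\mid X]=\sum_{w=\pm1}w\,(\hat\mu_w-\mu_w)\,\frac{\hat e_w-e_w}{\hat e_w},
$$

so $|\mathbb E[a\pi]|\le C\rho_\mu\rho_e$ for every $\pi$. By (10) and Assumption 1,

$$
\sqrt n\,\mathbb E\sup_\pi|\widehat Q(\pi)-\widetilde Q(\pi)|=o(\sqrt d).
$$

For any fixed $\pi\in\Pi_n$, the definition of $\hat\pi_{DML}$ gives

$$
Q_P(\pi)-Q_P(\hat\pi_{DML})\le(\widehat Q-Q_P)(\hat\pi_{DML})-(\widehat Q-Q_P)(\pi).
$$

Since $\widetilde Q(\pi)$ is unbiased, it follows that

$$
2\sqrt n\,\mathbb E_PR_P(\hat\pi_{DML})\le\mathbb E\sup_\pi\mathbb G_n(\Gamma_P\pi)+o(\sqrt d).
$$

Lemma 4(a) completes the proof. □

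### 3.2 A Least Favorable Prior

For a finite set of indices $A$, write $E_A$ for conditional expectation given $Z$ and $(U_j)_{j\in A}$. These operators are orthogonal projections. By independence, $E_AE_{A'}=E_{A\cap A'}$.

**Lemma 5.** *Suppose that (4) and Assumption 2 hold for a weight $u$. For all large $n$, there is a finitely supported distribution $\nu$ on pairs $(S,\theta)$, with $|S|=k_n$ and $E_S\theta=\theta$, that has the following properties.*

*(i) On its support, $\|\theta\|^2\le16D$ and $\|\theta\|_\infty\le C_\varepsilon\sqrt D$.*

*(ii) $\mathbb E_\nu\sup_{\pi\in\Pi_n}\langle\theta,\sqrt u\,\pi\rangle\ge\mathcal C_n(u)-C\varepsilon\sqrt D$.*

*(iii) For every finite set $A$ and every function $y$,*

$$
\nu\{E_A\theta=y\}\le2\exp\big(-(1-\varepsilon)\|y\|^2/2+\varepsilon^2D\big).
$$

*(iv) Uniformly over sets $A$ of size $k_n$, the function $E_A\theta$ takes at most $\exp(o(D))$ different values on the support.*

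Property (ii) says that an oracle can earn nearly the full Gaussian complexity. Property (iii) is the spread condition. A component $y$ of the true signal contributes a likelihood ratio of about $\exp(\|y\|^2/2)$, and (iii) nearly offsets this by its prior probability.

### 3.3 The Prior Cannot Be Learned

We state the next step in a form that also covers sequential experiments. Let $\mathbb P_0$ be a probability measure with a filtration $(\mathcal F_i)_{i=0}^n$, where $\mathcal F_0$ contains any external randomization. Let $(\tilde X_i,\xi_i)$ be $\mathcal F_i$-measurable, with $\tilde X_i$ a copy of $\tilde X$ independent of $\mathcal F_{i-1}$. Suppose that

$$
|\xi_i|\le C,\qquad \mathbb E_0[\xi_i\mid\mathcal F_{i-1},\tilde X_i]=0,\qquad \mathbb E_0[\xi_i^2\mid\mathcal F_{i-1},\tilde X_i]=1. \tag{11}
$$

Put $s=1-\varepsilon$ and define $\mathbb P_\theta$ by

$$
\frac{d\mathbb P_\theta}{d\mathbb P_0}=\Lambda(\theta)=\prod_{i=1}^n\Big(1+\frac{s\,\xi_i\,\theta(\tilde X_i)}{\sqrt n}\Big). \tag{12}
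$$

For large $n$, this is a positive density whenever $\|\theta\|_\infty\le C_\varepsilon\sqrt D$.

**Lemma 6.** *Draw $(S,\theta)$ from the prior of Lemma 5, and then draw the data from $\mathbb P_\theta$. Then*

$$
\mathbb E\,\big\|\mathbb E[\theta\mid\mathcal F_n]\big\|^2\le(25\varepsilon+o(1))D.
$$

*Consequently, for large $n$, every $\mathcal F_n$-measurable learner satisfies $\mathbb E\langle\theta,\sqrt u\,\hat\pi\rangle\le C\sqrt{\varepsilon D}$.*

*Proof of Theorem 2(a).* Extend $P_0$ so that $(W,Y)$ is independent of $\tilde X$ given $X$. Take $u=v$ and $\xi=\Gamma/\sqrt v$, which satisfies (11). Under $\mathbb P_\theta$, the observed triples are i.i.d. from the law $P_\theta$ with

$$
\frac{dP_\theta}{dP_0}=1+\frac{s\,\xi\,\bar\theta(X)}{\sqrt n},\qquad \bar\theta=\mathbb E[\theta\mid X].
$$

Because $\mathbb E_0[\xi\mid X,W]=0$, the law of $(X,W)$ is unchanged. Lemma 5(i) and the choice of $\delta_n$ then give $P_\theta\in\mathcal N_n$ for large $n$.

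Next, $\mathbb E_0[Y\xi\mid X,W=w]=w\sigma_w^2/(e_w\sqrt v)$. Hence $\tau_{P_\theta}=s\sqrt v\,\bar\theta/\sqrt n$, and

$$
Q_{P_\theta}(\pi)=s\,\langle\theta,\sqrt v\,\pi\rangle/\sqrt n
$$

for every bounded function $\pi$ of $X$. Averaging over the prior and using Lemma 5(ii), Lemma 6 and (8),

$$
2\sqrt n\sup_{P\in\mathcal N_n}\mathbb E_PR_P(\hat\pi)\ge s\,\mathbb E\Big[\sup_\pi\langle\theta,\sqrt v\,\pi\rangle-\langle\theta,\sqrt v\,\hat\pi\rangle\Big]\ge\mathcal C_n(v)-C\sqrt{\varepsilon D}.
$$

Divide by $\sqrt d$, let $n\to\infty$, and then let $\varepsilon\to0$. □

## 4 Inefficient Scores and Adaptive Experiments

We now quantify the cost of an inefficient score. Suppose that the propensity score is known, and fix working regressions $g_{\pm1}:\mathcal X\to[-1,1]$. Let $\hat\pi^g$ be the rule (6) with scores

$$
\Gamma^g=g_{+1}(X)-g_{-1}(X)+W\frac{Y-g_W(X)}{e_W(X)}.
$$

Inverse-propensity weighting is the case $g=0$. These scores are unbiased, and their conditional variance under $P_0$ is

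$$
v_g=v+e(1-e)\Big(\frac{g_{+1}-m}{e}+\frac{g_{-1}-m}{1-e}\Big)^2.
$$

**Theorem 7.** *In the model of Section 2.1, suppose that (4) holds and that Assumption 2 holds for the weight $v_g$. Then*

$$
\sup_{P\in\mathcal N_n}\mathbb E_PR_P(\hat\pi^g)=\frac{\mathcal C_n(v_g)}{2\sqrt n}+o\Big(\sqrt{d_n/n}\Big).
$$

When Corollary 3(a) applies to both $v$ and $v_g$, the worst-case regret of $\hat\pi^g$ is asymptotically $\sqrt{\mathbb E[v_g]/V}$ times the minimax regret. The relative efficiency of two scores for learning a policy then coincides with their relative efficiency for estimating an average treatment effect.

Next, suppose that the analyst controls the assignments. An *adaptive design* chooses $W_i$ using $X_i$, all earlier observations and external randomization. It is not required to satisfy overlap. The outcome is then drawn from the conditional law $P(\cdot\mid X_i,W_i)$.

**Theorem 8.** *In the model of Section 2.1, suppose that (4) holds and that Assumption 2 holds for the weight $v_N=(\sigma_{+1}+\sigma_{-1})^2$. Taking the infimum over all adaptive designs and learners, which may depend on $P_0$,*

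$$
\inf\ \sup_{P\in\mathcal N_n}\mathbb E_PR_P(\hat\pi)=\frac{\mathcal C_n(v_N)}{2\sqrt n}+o\Big(\sqrt{d_n/n}\Big).
$$

*The value is attained by treating units independently with the Neyman probability $\sigma_{+1}/(\sigma_{+1}+\sigma_{-1})$, and then applying (6) with this propensity score and $\hat\mu_w=m$.*

## 5 Discussion

For the classes considered here, efficient evaluation followed by maximization is minimax optimal including the leading constant. Penalization, averaging of policies, and direct modeling of the treatment effect cannot improve the first-order worst-case regret.

Some condition like Assumption 2 is needed for (2). Consider the class that Athey and Wager (2017) use for their lower bound, which assigns treatment freely on $d$ cells of equal variance. There $\mathcal C_n(v)/2\approx0.40\sqrt{Vd}$. For each fixed $d$, however, the cellwise calculation of Hirano and Porter (2009) gives a limiting scaled regret of about $0.17\sqrt{Vd}$ in the normalization (1). Dense linear rules also fall outside our lower bound.

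Our results are asymptotic. For fixed $k$, the relevant large parameter is $\log p$, so convergence in (3) may be slow. We have also assumed bounded outcomes and exact maximization in (6). Whether a computationally tractable learner can attain the same constant when $k$ grows is not addressed here.

## 6 Proofs

### 6.1 Proof of Lemma 5

Write $k=k_n$ and $B=\sup\sqrt u$. Clipping the functions in $\mathcal H_n$ to $[-B,B]$ preserves Assumption 2. For each $\pi\in\Pi^\varepsilon$, choose an approximation $t=h(Z,U_{j_1},\dots,U_{j_k})$ as in that assumption. Let $T$ be the resulting collection, where each element carries its function $h$ and its ordered indices.

We have $|T|\le\exp(D)$. By (8) and the Gaussian maximal inequality,

$$
\mathbb E\max_{t\in T}G(t)\ge\mathcal C_n(u)-C\varepsilon\sqrt D. \tag{13}
$$

**Candidate signals.** Consider finite words $\omega$ in an alphabet consisting of a symbol $\star$ and the $2^k$ subsets of $\{1,\dots,k\}$. For $t\in T$, define $\theta_{t,\omega}$ by starting from zero and reading the letters in order:

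$$
\star:\ \ \theta\mapsto\theta+\varepsilon\sqrt D\,t,\qquad\qquad J:\ \ \theta\mapsto\theta-\varepsilon E_{\{j_i:\,i\in J\}}\theta .
$$

Set $\kappa=\varepsilon^3D$ and $F(\theta)=G(\theta)-\|\theta\|^2/2$. For every deterministic $\theta$, we have $\mathbb E\exp F(\theta)=1$. Since $k=o(D)$, for large $n$,

$$
\mathbb E\sum_{t,\omega}\exp\Big(F(\theta_{t,\omega}/2)-\frac{\kappa|\omega|}4\Big)=|T|\sum_{l\ge0}\big((2^k+1)\exp(-\kappa/4)\big)^l\le2\exp(D).
$$

Let $\mathcal E$ be the event that this sum is at most $\exp(2D)$. For large $n$, its probability is at least $1/2$. On $\mathcal E$, every pair $(t,\omega)$ satisfies $G(\theta_{t,\omega})\le4D+\kappa|\omega|/2+\|\theta_{t,\omega}\|^2/4$, and hence

$$
F(\theta_{t,\omega})-\kappa|\omega|\le4D-\|\theta_{t,\omega}\|^2/4-\kappa|\omega|/2. \tag{14}
$$

**The prior.** On $\mathcal E$, first choose $t$ to maximize $G(t)$ over $T$. Then choose $\omega$ to maximize the left side of (14) for this $t$. Break ties by a fixed ordering.

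The empty word has objective value zero. By (14), a maximizer therefore exists and satisfies

$$
\|\theta_{t,\omega}\|^2\le16D,\qquad |\omega|\le8/\varepsilon^3. \tag{15}
$$

Let $\theta=\theta_{t,\omega}$, let $S$ be the index set of $t$, and let $\nu$ be the law of $(S,\theta)$ given $\mathcal E$.

**Property (i).** Each letter either adds at most $\varepsilon B\sqrt D$ to the supremum norm or multiplies it by at most $1+\varepsilon$. So (i) follows from (15).

**Property (ii).** By optimality of $\omega$, appending one letter raises $F$ by at most $\kappa$. Appending $\star$ gives

$$
\varepsilon\sqrt D\,\big(G(t)-\langle\theta,t\rangle\big)-\varepsilon^2D\|t\|^2/2\le\varepsilon^3D.
$$

Thus $\langle\theta,t\rangle\ge G(t)-C\varepsilon\sqrt D$. Replacing $t$ by the function $\sqrt u\,\pi$ that it approximates changes the inner product by at most $4\varepsilon\sqrt D$.

By the Gaussian Poincaré inequality, $\max_TG$ has variance at most $B^2$. Conditioning on $\mathcal E$ therefore changes its mean by at most $2B$. Now (13) gives (ii) for large $n$.

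**Property (iii).** Fix $A$ and $y$, and suppose that $\mathcal E$ occurs and $E_A\theta=y$. Appending the letter $J=\{i:j_i\in A\}$ changes $\theta$ to $\theta-\varepsilon y$. Since $\langle\theta,y\rangle=\|y\|^2$, optimality gives

$$
-\varepsilon G(y)+\varepsilon\|y\|^2-\varepsilon^2\|y\|^2/2\le\varepsilon^3D.
$$

Equivalently, $F(y)\ge(1-\varepsilon)\|y\|^2/2-\varepsilon^2D$. Here $y$ is deterministic, so Markov's inequality applied to $\exp F(y)$ proves (iii). The factor $2$ accounts for conditioning on $\mathcal E$.

**Property (iv).** Because the $U_j$ are i.i.d. and independent of $Z$, we can write $\theta_{t,\omega}=h_\omega(Z,U_{j_1},\dots,U_{j_k})$, where $h_\omega$ depends only on $h$ and $\omega$. To determine $E_A\theta$, it suffices to know $h$, $\omega$, and, for each position $i$, either the value $j_i\in A$ or the fact that $j_i\notin A$. For $|A|=k$, the number of possibilities is at most

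$$
|\mathcal H_n|\,(2^k+2)^{8/\varepsilon^3}\,(k+1)^k.
$$

This is $\exp(o(D))$ by (7). □

### 6.2 Proof of Lemma 6

**Two moment bounds.** Let $\theta,\theta',y$ be bounded by $C_\varepsilon\sqrt D$, and let $\alpha\in(0,1)$. We claim that, uniformly,

$$
\mathbb E_\theta\,\Lambda(y)^\alpha\le\exp\Big(\alpha s^2\langle\theta,y\rangle-\tfrac12\alpha(1-\alpha)s^2\|y\|^2+o(D)\Big), \tag{16}
$$

$$
\mathbb E_\theta\,\frac{\Lambda(\theta')}{\Lambda(y)}\le\exp\Big(s^2\langle\theta-y,\theta'-y\rangle+o(D)\Big). \tag{17}
$$

Write $1+a$, $1+a'$ and $1+b$ for the $i$-th factors of $\Lambda(\theta)$, $\Lambda(\theta')$ and $\Lambda(y)$. Up to errors bounded by $C_\varepsilon(D/n)^{3/2}$,

$$
(1+a)(1+b)^\alpha=1+a+\alpha b+\alpha ab-\tfrac12\alpha(1-\alpha)b^2,
$$

$$
\frac{(1+a)(1+a')}{1+b}=1+a+a'-b+(a-b)(a'-b).
$$

Take $\mathbb P_0$-expectations given $\mathcal F_{i-1}$. By (11), the linear terms vanish, and the quadratic terms become $s^2/n$ times the corresponding inner products. Iterating over $i$ proves (16) and (17), since $n(D/n)^{3/2}=o(D)$.

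**Reduction to shared components.** Given the data, draw $(S',\theta')$ from the posterior, conditionally independently of $(S,\theta)$. The two pairs are exchangeable, and

$$
\mathbb E\,\big\|\mathbb E[\theta\mid\mathcal F_n]\big\|^2=\mathbb E\langle\theta,\theta'\rangle.
$$

Since $\langle\theta,\theta'\rangle\le16D$, it suffices to show that $\mathbb P[\langle\theta,\theta'\rangle>25\varepsilon D]\to0$.

The projections commute, so

$$
\langle\theta,\theta'\rangle=\langle\theta,E_S\theta'\rangle=\langle E_{S'}\theta,E_S\theta'\rangle\le\max\big\{\|E_{S'}\theta\|^2,\|E_S\theta'\|^2\big\}.
$$

Given $(S,\theta)$, let $\mathcal Y$ be the set of possible values $y$ of $E_S\theta'$ for which

$$
\|y\|^2\ge\langle\theta,y\rangle>25\varepsilon D. \tag{18}
$$

By exchangeability,

$$
\mathbb P[\langle\theta,\theta'\rangle>25\varepsilon D]\le2\,\mathbb P[E_S\theta'\in\mathcal Y].
$$

The set $\mathcal Y$ does not depend on the data, and $|\mathcal Y|\le\exp(o(D))$ by Lemma 5(iv).

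**Bounding the posterior.** Given $(S,\theta)$ and the data, the probability that $E_S\theta'\in\mathcal Y$ is

$$
\sum_{y\in\mathcal Y}\frac{\Lambda(y)\,M_y}{\bar\Lambda},\qquad M_y=\int_{\{E_S\theta'=y\}}\frac{\Lambda(\theta')}{\Lambda(y)}\,d\nu,\qquad \bar\Lambda=\int\Lambda(\theta')\,d\nu. \tag{19}
$$

We bound the three factors separately.

First, the marginal law of the data has density $\bar\Lambda$ with respect to $\mathbb P_0$. Hence $\bar\Lambda\ge\exp(-\varepsilon^2D)$, except with probability at most $\exp(-\varepsilon^2D)$.

Second, if $E_S\theta'=y$, then $\theta'-y$ is orthogonal to the range of $E_S$, which contains $\theta-y$. So the inner product in (17) vanishes. By Lemma 5(iii), Markov's inequality and a union bound,

$$
M_y\le\exp\big(-(1-\varepsilon)\|y\|^2/2+2\varepsilon^2D\big)\quad\text{for all }y\in\mathcal Y,
$$

except with $\mathbb P_\theta$-probability at most $\exp(-\varepsilon^2D+o(D))$.

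Third, take $\alpha=\varepsilon/2$. By (16) and (18), $\mathbb E_\theta\Lambda(y)^\alpha\le\exp\big(\alpha(1+\alpha)s^2\|y\|^2/2+o(D)\big)$. Therefore

$$
\Lambda(y)\le\exp\big((1+\alpha)s^2\|y\|^2/2+\varepsilon^2D\big)\quad\text{for all }y\in\mathcal Y,
$$

except with $\mathbb P_\theta$-probability at most $\exp(-\alpha\varepsilon^2D+o(D))$.

Finally,

$$
(1+\alpha)s^2-(1-\varepsilon)=-\tfrac12\varepsilon(1-\varepsilon^2)\le-\tfrac25\varepsilon .
$$

With probability tending to one, each term of (19) is thus at most

$$
\exp\big(-\varepsilon\|y\|^2/5+4\varepsilon^2D\big)\le\exp(-\varepsilon^2D),
$$

where we used (18). The sum (19) therefore tends to zero in probability. It is bounded by one, so its expectation also tends to zero. This proves the first claim.

The second claim follows from $\mathbb E\langle\theta,\sqrt u\,\hat\pi\rangle=\mathbb E\langle\mathbb E[\theta\mid\mathcal F_n],\sqrt u\,\hat\pi\rangle$ and the Cauchy–Schwarz inequality. □

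### 6.3 Proof of Lemma 4

We use the following form of the Sudakov–Fernique inequality (Chatterjee, 2005). Take two Gaussian vectors in $\mathbb R^N$ with the same mean. If their expected squared increments differ by at most $\Delta$, then their expected maxima differ by at most $\sqrt{\Delta\log N}$. If the expected squared increments are ordered, so are the expected maxima.

In each noise term, replace $\pi$ by its nearest point in $\Pi^\varepsilon$. By (8) and (9), this costs $C\varepsilon\sqrt D+o(\sqrt d)$. The supremum becomes a maximum over $\Pi^\varepsilon$, with $b$ replaced by its supremum $\bar b$ over each cell of the net. For part (a), take $b=0$.

Let $\zeta_i$ be the vector with coordinates $\psi_i\pi(X_i)-\mathbb E[\psi\pi]$ for $\pi\in\Pi^\varepsilon$. Let $N_1,\dots,N_n$ be standard normal variables, independent of each other and of the data. The vectors $\zeta_i$ and $N_i\zeta_i$ have the same first two moments.

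The function

$$
z\mapsto\lambda^{-1}\log\sum_\pi\exp\big(\lambda(z_\pi+\bar b_\pi)\big)
$$

is within $D/\lambda$ of $\max_\pi(z_\pi+\bar b_\pi)$. Its third derivative in a direction $\zeta$ is at most $C\lambda^2\|\zeta\|_\infty^3$ in absolute value. Now replace $\zeta_i$ by $N_i\zeta_i$ in $n^{-1/2}\sum_i\zeta_i$, one term at a time. The expected maximum changes by at most $2D/\lambda+C\lambda^2/\sqrt n$. For $\lambda=(D\sqrt n)^{1/3}$, this is $C\sqrt D\,(D/n)^{1/6}=o(\sqrt d)$.

Given the data, $n^{-1/2}\sum_iN_i\zeta_i$ is Gaussian. By Hoeffding's inequality, the largest deviation of its conditional expected squared increments from $\mathrm{Var}[\psi(\pi-\pi')]$ has expectation at most $C\sqrt{D/n}$. At a further cost of $o(\sqrt d)$, we may therefore pass to the centered Gaussian vector with covariance $\mathrm{Cov}[\psi\pi,\psi\pi']$.

In case (a), $\mathrm{Var}[\psi(\pi-\pi')]\le(1+o(1))\|\sqrt u(\pi-\pi')\|^2$. In case (b), $\mathrm{Var}[\psi(\pi-\pi')]=\|\sqrt u(\pi-\pi')\|^2+o(1)$ uniformly. Apply the comparison inequality once more, and let $\varepsilon\to0$. □

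### 6.4 Proof of Theorem 7

For $P\in\mathcal N_n$, we have $\mathbb E_P[\Gamma^g\mid X]=\tau_P$ and $\mathbb E_P[(\Gamma^g)^2\mid X]\le(1+\delta_n)v_g$. The upper bound follows from Lemma 4(a), as in the proof of Theorem 2(b).

For the lower bound, take the prior of Lemma 5 with $u=v_g$. Define

$$
\ell_\theta(\pi)=\langle\theta,\sqrt u\,\pi\rangle,\qquad H_\theta(c)=\mathbb E\sup_\pi\{G(\sqrt u\,\pi)+c\,\ell_\theta(\pi)\}.
$$

The function $H_\theta$ is convex in $c$.

First consider the auxiliary experiment (12) with $\xi=\Gamma^g/\sqrt u$. It may change the propensity score, but it preserves the covariate law and satisfies (11). We keep the function $\Gamma^g$ unchanged. In this experiment, $\hat\pi^g$ maximizes $\mathbb G_n(\Gamma^g\pi)+s\ell_\theta(\pi)$, so

$$
\sup_\pi\{\mathbb G_n(\Gamma^g\pi)+s\ell_\theta(\pi)\}-\sup_\pi\{\mathbb G_n(\Gamma^g\pi)+(s-\varepsilon)\ell_\theta(\pi)\}\le\varepsilon\,\ell_\theta(\hat\pi^g).
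$$

Lemma 4(b) and Lemma 6 then give

$$
\mathbb E_\nu\big[H_\theta(s)-H_\theta(s-\varepsilon)\big]\le C\varepsilon\sqrt{\varepsilon D}+o(\sqrt d). \tag{20}
$$

Now put $c=s-2\varepsilon$ and $\bar\theta=\mathbb E[\theta\mid X]$. Consider the laws with density

$$
1+\frac{c\,\Gamma\sqrt u\,\bar\theta}{v\sqrt n}
$$

relative to $P_0$. For large $n$ they lie in $\mathcal N_n$, and under them $Q(\pi)=c\,\ell_\theta(\pi)/\sqrt n$. Here $\hat\pi^g$ maximizes $\mathbb G_n(\Gamma^g\pi)+c\,\ell_\theta(\pi)$.

Raising the coefficient from $c$ to $c+\varepsilon$ increases this maximum by at least $\varepsilon\ell_\theta(\hat\pi^g)$. By Lemma 4(b) and convexity,

$$
\varepsilon\,\mathbb E\,\ell_\theta(\hat\pi^g)\le H_\theta(s-\varepsilon)-H_\theta(s-2\varepsilon)+o(\sqrt d)\le H_\theta(s)-H_\theta(s-\varepsilon)+o(\sqrt d).
$$

By (20), the prior average of $\mathbb E\,\ell_\theta(\hat\pi^g)$ is at most $C\sqrt{\varepsilon D}+o(\sqrt d)$. Combining this with Lemma 5(ii) and (8),

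$$
2\sqrt n\sup_{P\in\mathcal N_n}\mathbb E_PR_P(\hat\pi^g)\ge\mathcal C_n(v_g)-C\sqrt{\varepsilon D}-o(\sqrt d).
$$

Letting $\varepsilon\to0$ finishes the proof. □

### 6.5 Proof of Theorem 8

Under the Neyman design, overlap holds and the efficient conditional variance is $v_N$. Theorem 2(b), applied to this design with $\hat\mu_w=m$ and the known propensity score, gives the upper bound.

For the lower bound, fix an adaptive design. Let $\mathbb P_0$ be the law of the experiment under the baseline, including the latent variables, with outcomes independent of $\tilde X_i$ given $(X_i,W_i)$. Take

$$
\xi_i=W_i\,\frac{Y_i-m(X_i)}{\sigma_{W_i}(X_i)}.
$$

This variable has conditional mean zero and variance one under either treatment. Hence (11) holds whatever the design.

Tilt the law of $Y_i$ given $(\tilde X_i,W_i)$ by the $i$-th factor of (12). The design cancels from the likelihood ratio, which is therefore $\Lambda(\theta)$. Assignments depend on $\tilde X_i$ only through $X_i$. So the observed data follow the same design under the outcome law with density ratio $1+s\xi\bar\theta/\sqrt n$.

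For large $n$, this outcome law defines an element of $\mathcal N_n$. Its treatment effect is $s(\sigma_{+1}+\sigma_{-1})\bar\theta/\sqrt n$. The last display in the proof of Theorem 2(a) now applies with $v_N$ in place of $v$. All error bounds are uniform over designs. □

### 6.6 Proof of Proposition 1

On $N$ points, $\mathcal T_k$ realizes at most $8^{k+1}(p(N+1))^k$ sign patterns. By Sauer's lemma, $\mathcal L_k$ realizes at most $p^k(N+1)^{k+1}$. Hence

$$
\mathrm{VC}(\mathcal T_k\cup\mathcal L_k)\le Ck\log(2kp), \tag{21}
$$

which gives (4) with $d_n$ a constant multiple of $k\log p$.

Take $k_n=2kq$. For each policy, first list the latent indices on which $u$ depends, in a fixed order. Then list the other indices used by the policy, and pad the list to length $k_n$.

Viewed as a function of $Z$ and these $k_n$ arguments, $\sqrt u$ is the same for every policy. Each feature used by the policy lies in one of at most $k_n^q$ linear spaces of dimension at most $r$. By Sauer's lemma, the policies viewed in this way realize at most

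$$
2\cdot8^{k+1}\,k_n^{qk}\,(N+1)^{k(r+1)}
$$

patterns on $N$ points. Their VC dimension is therefore $O(k\log(2k))$.

For each fixed radius, Haussler's bound supplies a net of log-cardinality $O(k\log(2k))$. Multiplying its elements by $\sqrt u$ gives $\mathcal H_n$. Condition (7) holds because $\log(k+1)=o(\log p)$. □

### 6.7 Proof of Corollary 3

**Upper bounds.** By (21), the rules that use a given set of $k$ features have VC dimension $O(k\log(2k))$. Hence $\Pi_n$ contains an $\varepsilon$-net of log-cardinality at most $(1+o(1))k\log p$. Each $G(\sqrt u\,\pi)$ has variance $\mathbb E[u]$. The Gaussian maximal inequality and (8) give

$$
\mathcal C_n(u)\le(1+o(1))\sqrt{2\,\mathbb E[u]\,k\log p}.
$$

In case (b), write $G(\pi)=G(\pi-\mathbb E\pi)+(\mathbb E\pi)G(1)$. The second term contributes $O(1)$ to the expected supremum. The first has variance at most $4\gamma(1-\gamma)$, so the same argument applies with $4\gamma(1-\gamma)V$ in place of $\mathbb E[u]$.

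**Lower bounds.** Divide the i.i.d. features into $k$ disjoint pools, each of size $p^{1-o(1)}$. Fix a rule $h$ with $k$ arguments, and consider the policies obtained by taking its $i$-th argument from the $i$-th pool. We will choose $h$ so that any two of these policies sharing exactly the arguments in a set $A$ satisfy

$$
\mathrm{Cov}[\pi,\pi']\le\mathrm{Var}[h]\,|A|/k. \tag{22}
$$

Given (22), compare $G(\sqrt u\,\pi)$ with the process $\sqrt{\mathbb E[u]\,\mathrm{Var}[h]/k}\,\sum_iN_{i,j_i}$, where the $N_{i,j}$ are independent standard normal variables. The latter has no larger expected squared increments, and its maximum separates over the pools. By the Sudakov–Fernique inequality,

$$
\mathcal C_n(u)\ge(1-o(1))\sqrt{2\,\mathbb E[u]\,\mathrm{Var}[h]\,k\log p}.
$$

Every symmetric $h$ satisfies (22). Indeed, if $V_l$ is the total variance of the terms of order $l$ in its Hoeffding decomposition, then

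$$
\mathrm{Cov}[\pi,\pi']=\sum_{l=1}^kV_l\binom{|A|}{l}\Big/\binom kl\le\frac{|A|}k\sum_{l=1}^kV_l .
$$

For $\mathcal L_k$, let $h$ treat when the sum of its arguments exceeds a threshold. For $\mathcal T_k$, let it treat when all its arguments exceed a common threshold. Choose the threshold so that the treated fraction is $1/2$ in case (a) and $\gamma$ in case (b). Then $\mathrm{Var}[h]$ equals $1$ and $4\gamma(1-\gamma)$, respectively.

For depth-$L$ trees, let $h$ be the complete tree with a separate argument and a median split at each internal node. Give opposite labels to the two leaves below each bottom split. Then $\mathrm{Var}[h]=1$.

For a bottom split $z$, let $a(z)$ be the number of its strict ancestors outside $A$. The product $\pi\pi'$ has conditional mean zero unless both trees reach the same bottom split and that split lies in $A$. Therefore

$$
\mathrm{Cov}[\pi,\pi']=2^{1-L}\sum_{z\in A}2^{-a(z)},
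$$

where the sum runs over bottom splits.

Now give each node of $A$ unit mass, and spread that mass evenly over the bottom splits in its subtree. A bottom split $z\in A$ receives at least

$$
(2-2^{1-L})-(1-2^{-a(z)})\ \ge\ (2-2^{1-L})\,2^{-a(z)}.
$$

Summing over $z$ gives $|A|\ge(2^L-1)\,\mathrm{Cov}[\pi,\pi']$, which is (22).

The upper and lower bounds on $\mathcal C_n(u)$ match and have order $\sqrt{d_n}$. The statements about regret follow from Theorem 2. □
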